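# HOW FAR COMPLEXITY, STABILITY AND DATA CAN BE COMBINED: GENERALIZATION BOUNDS THROUGH TRIMMED RADEMACHER AVERAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization error of a learning algorithm can be bounded by its uniform stability or by the complexity of its hypothesis space. We ask for the best bound that follows from the stability constant, the hypothesis space and the input distribution together. The answer is a trimmed Rademacher average: delete any sample points, pay the stability constant for each, and pay the Rademacher average for the rest. We prove that this bound is optimal within a factor $\ln^2 m$ for every bounded symmetric convex hypothesis space, every input distribution and every sample size $m$. Some power of $\ln m$ is unavoidable in general, while for balls of reproducing kernel Hilbert spaces the bound is optimal within a constant. As applications, we show that the combination gains a power of $m$ on long-tailed data, and at most a factor $\ln m$ when nothing is known about the data.

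*Keywords*: Generalization error; regularization algorithm; uniform stability; Rademacher average; lower bound.

AMS Subject Classification: 68Q32, 62G05, 46B09

## 1. Introduction

A generalization bound turns partial knowledge of a learning algorithm into a guarantee on the difference between its expected and empirical risks. Three approaches to such bounds are relevant here.

The first approach uses the hypothesis space. The error is bounded by a covering number or by a Rademacher average, which also reflects the input distribution [1].

The second approach uses stability. Bousquet and Elisseeff [3] showed that a $\beta$-uniformly stable algorithm has expected generalization error at most $\beta$. The corresponding tail bound was improved in Refs. 7 and 4, and Nguyen-Cung and Nguyen [14] removed its last logarithmic factor. Matching lower bounds are known [6, 10, 15], each for a specially constructed space and distribution.

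The third approach joins the two. Chang, Xu, Zou and Zhang [5] argued that complexity, stability and data should enter a single bound. Their sample error estimates add $2\beta$ to a uniform deviation bound, so they never fall below the complexity bound. Liu, Lugosi, Neu and Tao [11] used stability in a Banach norm to confine the output to a small ball. Foster *et al.* [8] obtained both classical bounds as special cases of a theory of data-dependent hypothesis sets.

The proposal of Ref. 5 raises a question that these works do not address. *Given a hypothesis space, an input distribution and a stability constant, how large can the generalization error be?* We show that, up to logarithmic factors, the answer is the expectation of

$$T_{\mathbf x}(\beta)=\frac1m\min_{I\subset\{1,\dots,m\}}\Big\{\beta|I|+\mathrm E_\varepsilon\sup_{f\in\mathcal H}\sum_{i\notin I}\varepsilon_if(x_i)\Big\}.\tag{1.1}$$

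Stability and complexity can therefore cooperate by dividing the sample between them, and no other way of combining them does substantially better. The upper bound is short. The main work is the lower bound, where the space and the input distribution are both prescribed.

Section 2 fixes the setting and the tools. Section 3 proves the upper bounds and Sec. 4 the lower bounds. Section 5 treats regularization algorithms, and Sec. 6 states what remains open.

## 2. Preliminaries

### 2.1. *Notion and notations*

Let $\mathcal X$ be a metric space with a Borel probability measure $\mu$. Let $\rho$ be a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$ with marginal $\mu$, where $\mathcal Y$ is a Borel subset of a Euclidean space. The sample $\mathbf z=(z_i)_{i=1}^m$ is drawn i.i.d. from $\rho$ and has inputs $\mathbf x=(x_i)_{i=1}^m$.

We write $[m]=\{1,\dots,m\}$, $\varepsilon$ for a vector of independent uniform signs, and $g$ for a standard Gaussian vector. The letters $c,C$ denote positive absolute constants. We make two assumptions.

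(i) $\mathcal H$ is a uniformly bounded, convex set of measurable functions with $\mathcal H=-\mathcal H$. Each restriction $\mathcal H|_{\mathbf x}\subset\mathbb R^m$ is closed. Every member of $\mathcal H$ is the pointwise limit of a sequence from a fixed countable subset.

(ii) The loss $\ell(f,z)=\varphi(f(x),z)$ is bounded on $\mathcal H\times\mathcal Z$, and $\varphi$ is 1-Lipschitz in its first argument.

The countable subset makes the suprema below measurable and lets an algorithm attain them to any accuracy. Other Lipschitz constants are handled by rescaling $\mathcal H$. Losses can be made non-negative by adding a constant.

An algorithm returns $f_{\mathbf z}\in\mathcal H$, possibly at random. Let $F(\mathbf z,z)$ be the mean of $\ell(f_{\mathbf z},z)$ over its internal randomness. Its generalization error is

$$G(\mathbf z)=\int F(\mathbf z,z)\,d\rho(z)-\frac1m\sum_{i=1}^mF(\mathbf z,z_i).$$

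**Definition 1.** Let $\beta>0$. An algorithm is *$\beta$-uniformly stable* if $|F(\mathbf z,z)-F(\mathbf z',z)|\le\beta$ for all $z$ and all samples $\mathbf z,\mathbf z'$ differing in one point.

**Definition 2.** For given $\mathcal H,\mu,m$, let $\Gamma(\beta)$ be the supremum of $\mathrm EG$ over all label spaces, all $\rho$ with marginal $\mu$, all losses satisfying (ii), and all $\beta$-uniformly stable algorithms.

Thus $\Gamma(\beta)$ is the smallest valid bound on $\mathrm EG$ in terms of $\mathcal H,\mu,m$ and $\beta$.

**Definition 3.** For $J\subset[m]$ put

$$r_{\mathbf x}(J)=\mathrm E_\varepsilon\sup_{f\in\mathcal H}\sum_{i\in J}\varepsilon_if(x_i),\qquad t_{\mathbf x}(J)=\min_{I\subset J}\{\beta|I|+r_{\mathbf x}(J\setminus I)\}.$$

The *trimmed Rademacher average* is $T_{\mathbf x}(\beta)=t_{\mathbf x}([m])/m$, and $T(\beta)=\mathrm ET_{\mathbf x}(\beta)$.

**Remark 1.** Both $r_{\mathbf x}$ and $t_{\mathbf x}$ are increasing and subadditive in $J$, and $t_{\mathbf x}(\{i\})=\min\{\beta,\sup_f|f(x_i)|\}$. Hence replacing one input changes $T_{\mathbf x}(\beta)$ by at most $\beta/m$. Formula (1.1) has the shape of a $K$-functional, like the one Montgomery-Smith [13] used for scalar Rademacher sums.

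### 2.2. *Main tools*

We freely use the contraction principle, Gaussian concentration, and the Chernoff, McDiarmid and Paley–Zygmund inequalities [2, 9]. We also need four known results.

**Lemma 1** ([14, Theorem 1]). *Let $F_1,\dots,F_n$ be functions on $\{\pm1\}^n$ with $|\mathrm EF_i|\le M$, each changing by at most $\beta$ when one sign is flipped. Then for $p\ge2$,*

$$\Big\|\sum_i\varepsilon_iF_i(\varepsilon)\Big\|_p\le17pn\beta+M\sqrt{2pn}.$$

The cited theorem gives the constant 16 when $F_i$ does not depend on $\varepsilon_i$. Averaging $F_i$ over $\varepsilon_i$ moves it by at most $\beta/2$, which gives the form above.

**Lemma 2** (Pisier [16, Chap. 2]). *There is $\Lambda=C\ln(em)\ge1$ with the following property. If $b$ is a measurable map from $\mathbb R^m$ into the unit ball of a normed space of dimension at most $m$, then*

$$\mathrm E\Big\|\sum_ig_i\,\mathrm E[g_ib(g)]\Big\|^2\le\Lambda^2 .$$

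**Lemma 3** (Talagrand [18, Chap. 5]). *If $v_1,\dots,v_n\in[-b,b]^m$ have pairwise Euclidean distances at least $\sigma$, then*

$$\mathrm E\max_j\langle\varepsilon,v_j\rangle\ge c\min\{\sigma\sqrt{\ln n},\ \sigma^2/b\}.$$

**Lemma 4** (self-bounding inequality [2, Chap. 6]). *Let $U=\sup_u\sum_iu(x_i)$, where $u$ ranges over a countable family of $[0,b]$-valued functions. Then for $w>0$,*

$$\mathrm{Prob}\{U\ge\mathrm EU+w\}\le\exp\Big\{\frac{-w^2}{2b(\mathrm EU+w/3)}\Big\}.$$

## 3. Upper Bounds of Generalization Error

**Theorem 1.** *We have $\Gamma(\beta)\le2T(\beta/2)\le2T(\beta)$.*

**Proof.** Let $\mathbf z^+,\mathbf z^-$ be independent samples and put $\mathbf z^\varepsilon=(z_i^{\varepsilon_i})_i$. Define

$$S^\pm=\sum_i\varepsilon_iF(\mathbf z^\varepsilon,z_i^\pm).$$

The unselected points form a sample independent of $\mathbf z^\varepsilon$, so

$$mG(\mathbf z^\varepsilon)=\mathrm E[S^--S^+\mid\mathbf z^\varepsilon,\varepsilon].\tag{3.1}$$

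Fix both samples, one of the two sums, and a set $I\subset[m]$. By stability, each term has $\varepsilon$-mean at most $\beta/2$ in absolute value. The sum of the terms outside $I$ lies between $-W(-\varepsilon)$ and $W(\varepsilon)$, where

$$W(\varepsilon)=\sup_{f\in\mathcal H}\sum_{i\notin I}\varepsilon_i\ell(f,z_i^\pm).$$

By contraction, $0\le\mathrm E_\varepsilon W\le r_{\mathbf x^\pm}([m]\setminus I)$. Minimizing over $I$ gives $|\mathrm E_\varepsilon S^\pm|\le mT_{\mathbf x^\pm}(\beta/2)$. Now take expectations in (3.1). □

The bound also holds with high confidence, in terms of the observed inputs.

**Theorem 2.** *Suppose $0\le\ell\le B$ and the algorithm is $\beta$-uniformly stable. Let $\delta\in(0,1)$ and $p=\ln(8/\delta)$. With probability at least $1-\delta$,*

$$|G(\mathbf z)|\le C\Big(T_{\mathbf x}(p\beta)+B\sqrt{p/m}\Big).$$

**Proof.** Put $b=\min\{p\beta,B\}$. In the preceding proof, choose $I$ to attain $T_{\mathbf x^\pm}(b)$. By Lemma 1 and the trivial bound $B|I|$, the sum over $I$ has $L_p(\varepsilon)$-norm at most $17b|I|+B\sqrt{2pm}$. By McDiarmid's inequality for $W$, the remaining sum has norm at most $2r_{\mathbf x^\pm}([m]\setminus I)+CB\sqrt{pm}$.

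By Remark 1, $T_{\mathbf x}(b)$ has bounded differences $B/m$. Hence (3.1) gives

$$\|G\|_p\le C\|T_{\mathbf x}(b)\|_p+CB\sqrt{p/m}\le CT(b)+CB\sqrt{p/m}.$$

Markov's inequality gives $|G|\le e\|G\|_p$ except with probability $e^{-p}$. McDiarmid's inequality gives $T(b)\le T_{\mathbf x}(b)+B\sqrt{p/m}$ except with probability $e^{-2p}$. Finally, $T_{\mathbf x}(b)\le T_{\mathbf x}(p\beta)$. □

**Remark 2.** Up to constants, the choice $I=[m]$ recovers the optimal stability bound of Ref. 14, and $I=\emptyset$ recovers the empirical Rademacher bound [1]. Example 1 below shows that Theorem 2 can be smaller than both by a power of $m$.

## 4. Lower Bounds of Generalization Error

The following converse of Theorem 1 is the main result.

**Theorem 3.** *For every $\mathcal H$ satisfying* (i), *every $\mu$, every $m\ge1$ and every $\beta>0$,*

$$\Gamma(\beta)\ge\frac{c\,T(\beta)}{\ln^2(em)}.$$

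We first show that a large trimmed average forces many well-separated functions on the sample (Propositions 1 and 2). If they are also separated under $\mu$, a stable algorithm overfits by choosing among them (Proposition 3). Otherwise one of their differences is large on the sample and small under $\mu$, which permits overfitting directly.

For $\theta\in(0,1]^m$, put $V_\theta=\{(\theta_if(x_i))_i:f\in\mathcal H\}$. Let $\|\cdot\|_\theta$ be the norm on its span with unit ball $V_\theta$.

**Proposition 1.** *For every $\mathbf x$ there are $\theta\in(0,1]^m$ and a positive semidefinite matrix $Q$ such that*

$$\max_iQ_{ii}\le\beta,\qquad\operatorname{tr}Q\ge\tfrac13mT_{\mathbf x}(\beta),\qquad\mathrm E\|Qg\|_\theta^2\le\Lambda^2 .$$

**Proof.** We use a diagonal variant of the $\ell$-position of Lewis, Figiel and Tomczak-Jaegermann (see Ref. 16, Chap. 3). Let $h_\theta(u)=\max_{v\in V_\theta}\langle u,v\rangle$, and choose $\theta\in(0,1]^m$ to minimize

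$$\mathrm Eh_\theta(g)-\beta\sum_i\ln\theta_i .$$

A minimizer exists because this continuous function tends to infinity when any $\theta_i\to0$.

The gradient $b=\nabla h_\theta$ exists almost everywhere and lies in $V_\theta$. Put $Q=\mathrm E[b(g)g^{\mathsf T}]$. This is the Hessian at $0$ of the smooth convex function $u\mapsto\mathrm Eh_\theta(u+g)$, so it is symmetric and positive semidefinite. Lemma 2 gives the third inequality.

By dominated convergence,

$$\theta_i\,\frac{\partial}{\partial\theta_i}\mathrm Eh_\theta(g)=\mathrm E[g_ib_i(g)]=Q_{ii}.$$

Minimality therefore gives $Q_{ii}\le\beta$, with equality on $I=\{i:\theta_i<1\}$. In particular, $\operatorname{tr}Q\ge\beta|I|$. By Jensen's inequality, we also have

$$\operatorname{tr}Q=\mathrm Eh_\theta(g)\ge\sqrt{2/\pi}\;r_{\mathbf x}([m]\setminus I).$$

Hence $mT_{\mathbf x}(\beta)\le(1+\sqrt{\pi/2})\operatorname{tr}Q\le3\operatorname{tr}Q$. □

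Separation will be measured by a truncated square. For $a>0$, put

$$s^2=\min\{a^2,a\beta\},\qquad\psi_a(u)=\frac{\min\{u^2,s^2\}}a.\tag{4.1}$$

The function $\psi_a$ is 2-Lipschitz, and $0\le\psi_a\le\min\{a,\beta\}$.

**Proposition 2.** *There is an absolute constant $C_1$ with the following property. Let $\tau>0$ and $mT_{\mathbf x}(\beta)\ge C_1\tau\ln^2(em)$. Then there are $D\in[m]$ and $f_1,\dots,f_n\in\mathcal H$, with $n\ge e^{D/100}$, such that for $a=\tau/D$,*

$$\sum_i\psi_a\big(f_j(x_i)-f_k(x_i)\big)\ge\tau/16\qquad(j\ne k).$$

**Proof.** There are two steps.

**Step 1.** We place a Gaussian vector in $V_\theta$. Take $\theta,Q$ from Proposition 1, and let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $Q$. Summing the harmonic series gives

$$\operatorname{tr}Q\le\ln(em)\max_DD\lambda_D.$$

Take a maximizing $D$. If $D<100$, replace it by $1$, which reduces $D\lambda_D$ by a factor of at most 100. For large $C_1$ we then have $D\lambda_D\ge2\Lambda\tau$, that is, $2\Lambda a\le\lambda_D$.

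Let $P$ be the orthogonal projection onto the first $D$ eigenvectors, and put $\zeta=aPg$. Since $(2\Lambda a)^2P\preceq Q^2$, the vector $Qg$ is distributed as $2\Lambda\zeta$ plus an independent centered vector. Jensen's inequality gives $\mathrm E\|\zeta\|_\theta^2\le1/4$. Also $aP_{ii}\le Q_{ii}\le\beta$. Therefore

$$\mathrm{Prob}\{\zeta\in V_\theta\}\ge\tfrac34,\qquad\mathrm E\zeta_i^2\le s^2,\qquad\sum_i\mathrm E\zeta_i^2=a^2D.\tag{4.2}$$

**Step 2.** We extract a separated set. Put $d(v)=(\sum_i\min\{v_i^2,s^2\})^{1/2}$. This function is subadditive, 1-Lipschitz, and non-decreasing in each $|v_i|$. Dividing coordinates by $\theta_i\le1$ cannot decrease it. So it suffices to find at least $e^{D/100}$ points of $V_\theta$ at pairwise $d$-distance at least $a\sqrt D/4$.

If $D=1$, then $\zeta$ is distributed as $ag_1u$ for a unit vector $u$. Since $\mathrm{Prob}\{|g_1|\le1\}<3/4$, (4.2) implies that $au\in V_\theta$ and $d(au)=a$. The points $0$ and $au$ suffice.

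Now let $D\ge100$. From $\mathrm E\min\{g_1^2,1\}\ge1/2$ and (4.2) we get $\mathrm Ed(\zeta)^2\ge a^2D/2$. The variable $d(\zeta)$ is an $a$-Lipschitz function of $g$, so its variance is at most $a^2$. Thus $\mathrm Ed(\zeta)\ge0.7a\sqrt D$, and Gaussian concentration gives

$$\mathrm{Prob}\{d(\zeta)\le a\sqrt D/2\}\le e^{-D/50}.$$

Take a maximal $(a\sqrt D/4)$-separated subset of $V_\theta$, of size $n$. Assigning each point to a nearest member divides $V_\theta$ into $n$ cells of $d$-diameter at most $a\sqrt D/2$. Two independent copies of $\zeta$ fall in a common cell with probability at least $(3/4)^2/n$. Their difference is distributed as $\sqrt2\zeta$, and $d(\sqrt2\zeta)\ge d(\zeta)$. Hence $n\ge\frac9{16}e^{D/50}\ge e^{D/100}$. □

**Proposition 3.** *For each $\alpha\in(0,1]$ there is $c(\alpha)>0$ with the following property. Let $a>0$ and $D\ge1$. If at least $e^{D/100}$ functions $f_j\in\mathcal H$ satisfy*

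$$m\int\psi_a(f_j-f_k)\,d\mu\ge\alpha aD\qquad(j\ne k),$$

*then $m\Gamma(\beta)\ge c(\alpha)aD$.*

**Proof.** The loss below is built from random Fourier features [17], and the algorithm is the exponential mechanism [12]. Keep $n=\max\{2,\lfloor e^{\alpha D/900}\rfloor\}$ of the functions. Then $\alpha D/1800\le\ln n\le D$, and there are at most $e^{\alpha D/450}$ unordered pairs.

**Step 1.** Let the label $(\omega,\vartheta)$ be uniform on $[0,1]\times[0,2\pi]$ and independent of $x$. With $s$ from (4.1), define

$$\ell(f,z)=-s\cos\big(\omega f(x)/s+\vartheta\big).$$

This loss satisfies (ii), and every $f$ has expected risk zero. Put $v_j(z)=-\ell(f_j,z)$ and $S_j=\sum_iv_j(z_i)$.

For $u=(f_j(x)-f_k(x))/s$, integration over the label gives

$$\mathrm E[(v_j-v_k)^2\mid x]=s^2\Big(1-\frac{\sin u}u\Big)\ge\frac{s^2}7\min\{u^2,1\}.$$

So $\sum_i(v_j(z_i)-v_k(z_i))^2$ has mean at least $\alpha a^2D/7$, and its terms lie in $[0,4a^2]$. By Chernoff's inequality, it falls below $\alpha a^2D/14$ with probability at most $e^{-\alpha D/224}$. Hence, with probability at least $1-e^{-\alpha/450}$, this happens for no pair.

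Adding $\pi$ to $\vartheta_i$ modulo $2\pi$ reverses all the values $v_j(z_i)$ and preserves the law of the sample. We may therefore insert independent signs and apply Lemma 3 conditionally, with $\sigma^2=\alpha a^2D/14$ and $b=a$. The conditional mean of the maximum is always non-negative, so

$$\mathrm E\max_jS_j\ge c_2aD$$

for some $c_2=c_2(\alpha)\in(0,1]$.

**Step 2.** Return $f_j$ with probability $w_j\propto e^{\eta S_j}$, where $\eta=2/(c_2a)$. These weights maximize $\sum_jw_jS_j-\eta^{-1}\sum_jw_j\ln w_j$. Therefore

$$m\,\mathrm EG=\mathrm E\sum_jw_jS_j\ge\mathrm E\max_jS_j-\frac{\ln n}\eta\ge\frac{c_2aD}2 .$$

Replacing one sample point changes each $S_j$ by some $\Delta_j$ with $|\Delta_j|\le2s$. Along the segment between the two score vectors, the derivative of $\sum_jw_jv_j(z)$ is $\eta\operatorname{Cov}_w(v_j(z),\Delta_j)$. Its absolute value is at most $2\eta s^2\le4\beta/c_2$.

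Run this algorithm with probability $c_2/4$, and return $0$ otherwise. The result is $\beta$-uniformly stable and has $m\,\mathrm EG\ge c_2^2aD/8$. □

The next lemma passes from a median of $T_{\mathbf x}$ to its mean by the stopping argument of Hoffmann-Jørgensen [9, Chap. 6].

**Lemma 5.** *If $q\ge0$ and $\mathrm{Prob}\{mT_{\mathbf x}(\beta)>q\}\le1/2$, then $mT(\beta)\le2q+4m\Gamma(\beta)$.*

**Proof.** Put $M=\max_it_{\mathbf x}(\{i\})$. If $t_{\mathbf x}([m])>q$, let $k$ be the first index with $t_{\mathbf x}([k])>q$. By Remark 1,

$$t_{\mathbf x}([m])\le q+M+t_{\mathbf x}(\{k+1,\dots,m\}).$$

Given $k$, the later inputs are still i.i.d., so the last term has conditional mean at most $mT(\beta)$. Hence $mT(\beta)\le q+\mathrm EM+mT(\beta)/2$.

To bound $\mathrm EM$, take independent uniform labels $y=\pm1$ and the loss $-y\,\chi(f(x))$, where $\chi$ clips to $[-\beta/2,\beta/2]$. Every algorithm is $\beta$-uniformly stable for this loss. Approximate empirical risk minimization gives

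$$m\Gamma(\beta)\ge\mathrm E\sup_f\sum_iy_i\chi(f(x_i))\ge\mathrm E\max_i\sup_f|\chi(f(x_i))|\ge\mathrm EM/2.\qquad\square$$

**Proof of Theorem 3.** Fix an absolute constant $\alpha\in(0,1/64]$ so small that

$$\sum_{D\ge1}\min\{32\alpha,e^{-D/100}\}\le\tfrac12.\tag{4.3}$$

Put $A=\max\{4/\alpha,1/c(\alpha)\}$ and take any $\tau>Am\Gamma(\beta)$.

**Step 1.** We show that functions which are small under $\mu$ are usually small on the sample. For $D\in[m]$ and $a=\tau/D$, consider the loss $-\psi_a(2f(x))/4$. It satisfies (ii), and its range has length at most $\beta$. Every algorithm is therefore $\beta$-uniformly stable, and

$$\mathrm E\sup_{f\in\mathcal H}\Big\{\sum_i\psi_a(2f(x_i))-m\int\psi_a(2f)\,d\mu\Big\}\le4m\Gamma(\beta)\le\alpha\tau .$$

Define

$$U_D=\sup\Big\{\sum_i\psi_a(2f(x_i)):\ f\in\mathcal H,\ m\int\psi_a(2f)\,d\mu<\alpha\tau\Big\}.$$

Then $\mathrm EU_D\le2\alpha\tau\le\tau/32$. Markov's inequality and Lemma 4, with $b=a$ and $w=\tau/32$, give

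$$\mathrm{Prob}\{U_D\ge\tau/16\}\le\min\{32\alpha,e^{-3D/256}\}.$$

By (4.3), with probability at least $1/2$ we have $U_D<\tau/16$ for all $D\in[m]$.

**Step 2.** Take $\mathbf x$ in this event, and suppose that $mT_{\mathbf x}(\beta)\ge C_1\tau\ln^2(em)$. Proposition 2 supplies $D$ and $f_1,\dots,f_n$. Each $(f_j-f_k)/2$ belongs to $\mathcal H$. Since $U_D<\tau/16$, we must have

$$m\int\psi_a(f_j-f_k)\,d\mu\ge\alpha\tau=\alpha aD\qquad(j\ne k).$$

Proposition 3 then gives $m\Gamma(\beta)\ge c(\alpha)\tau>m\Gamma(\beta)$, a contradiction.

So Lemma 5 applies with $q=C_1\tau\ln^2(em)$. Letting $\tau$ decrease to $Am\Gamma(\beta)$ proves the theorem. □

The logarithmic factor cannot be replaced by a constant.

**Theorem 4.** *Let $\mu$ be uniform on $\mathcal X=[N]$, and let $\mathcal H=\{f:\sum_j|f(j)|\le1\}$. Put $m=N^2$ and $\beta=\sqrt{N\ln N}/m$. For large $N$,*

$$\Gamma(\beta)\le C\sqrt{\frac{\ln\ln m}{\ln m}}\;T(\beta).$$

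**Proof.** We estimate the two sides separately.

**Step 1.** With probability at least $1/2$, every point of $[N]$ is sampled at least $N/2$ times. Deleting $m/8$ or more indices costs at least $\sqrt{N\ln N}/8$. Deleting fewer leaves at least $N/2$ points with at least $N/4$ occurrences each. Lemma 3, applied to their indicator functions, gives $mT(\beta)\ge c\sqrt{N\ln N}$.

**Step 2.** We show that $m\Gamma(\beta)\le C\sqrt{N\ln\ln N}$. Subtracting $\varphi(0,z)$ changes neither $\mathrm EG$ nor stability, so assume $\varphi(0,z)=0$.

Fix $\mathbf z^\pm$ and one of the sums $S^\pm$ in (3.1), and drop its superscript. Write $S=\sum_jS_j$, where $S_j$ collects the indices in $J_j=\{i:x_i=j\}$. Put $n=\max_j|J_j|$. Let $w_j(\varepsilon)$ be the mean of $|f_{\mathbf z^\varepsilon}(j)|$ over the internal randomness. Then $\sum_jw_j\le1$ and $|S_j|\le Z_j(w_j+1/N)$, where

$$Z_j=\sup_{|u|\le1}\frac{|\sum_{i\in J_j}\varepsilon_i\varphi(u,z_i)|}{|u|+1/N}.$$

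For $0<h\le1$, each of the two variables $\sup_{|u|\le h}\pm\sum_{i\in J_j}\varepsilon_i\varphi(u,z_i)$ has mean at most $h\sqrt n$ and bounded differences $2h$. Apply McDiarmid's inequality and a union bound over $h=2^{-k}$, $0\le k\le\lceil\log_2N\rceil$. This gives

$$\mathrm{Prob}_\varepsilon\{Z_j>L\}\le1/\ln N,\qquad L=C\sqrt{n\ln\ln N}.$$

The variable $Z_j$ depends only on the signs in $J_j$, and $|F(\mathbf z^\varepsilon,z_i)|\le w_j$ for $i\in J_j$. Condition on the other signs. On the event $\{Z_j>L\}$, use the Cauchy–Schwarz inequality and Lemma 1 with $p=2$. We obtain

$$\mathrm E_\varepsilon|S_j|\le L\Big(\mathrm E_\varepsilon w_j+\frac1N\Big)+\frac{34n\beta+2\sqrt n\,\mathrm E_\varepsilon w_j}{\sqrt{\ln N}}.$$

Summing over $j$ gives $\mathrm E_\varepsilon|S|\le2L+34n/\sqrt N+2\sqrt n$. Since $\mathrm En\le2N$ for large $N$, (3.1) completes the proof. □

## 5. Specifications to Regularization Algorithms

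In the following three settings the lower bound can be sharpened, and deterministic algorithms suffice. We write $\mathcal E_m(f)=\frac1m\sum_i\ell(f,z_i)$.

**Example 1 (Long-Tailed Data).** Let $\mathcal X=\mathbb N$ and $\mathcal H=[-1,1]^{\mathbb N}$. Let $\mu(\{j\})=\mu_j\propto j^{-\gamma}$ with $1<\gamma<2$.

**Proposition 4.** *For $m^{-1/2}\le\beta\le1$, with constants depending only on $\gamma$,*

$$\Gamma(\beta)\asymp T(\beta)\asymp\beta^{2/\gamma-1}\,m^{1/\gamma-1}.$$

*The Rademacher average of $\mathcal H$ has order $m^{1/\gamma-1}$.*

**Proof.** Let $n_j$ count the occurrences of $j$. By Khintchine's inequality, $r_{\mathbf x}([m])\asymp\sum_j\sqrt{n_j}$, and likewise for subsamples. The function $k\mapsto\beta k+\sqrt{n_j-k}$ is concave, so

$$mT_{\mathbf x}(\beta)\asymp\sum_j\min\{\beta n_j,\sqrt{n_j}\}.$$

The $j$th term has mean of order $\min\{\beta m\mu_j,\sqrt{m\mu_j}\}$. The upper estimate is Jensen's inequality. For the lower estimate, use the event $n_j\ge m\mu_j/2$ if $m\mu_j\ge1$, and the event $n_j\ge1$ otherwise. Splitting the sum at $j=(\beta^2m)^{1/\gamma}$ evaluates $T(\beta)$. The case $\beta=1$ evaluates the Rademacher average.

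For the lower bound on $\Gamma$, take independent uniform labels $y=\pm1$ and the hinge loss. Minimize $\mathcal E_m(f)+(\beta m)^{-1}\sum_jf(j)^2$ over $\mathcal H$. With $\xi_j=\sum_{x_i=j}y_i$, the value of the solution at $j$ is $\beta\xi_j/2$ clipped to $[-1,1]$. This algorithm is $\beta$-uniformly stable, and

$$mG=\sum_j\min\{\beta\xi_j^2/2,|\xi_j|\}.$$

Given $\mathbf x$, each $|\xi_j|$ is at least $\sqrt{n_j}/2$ with probability at least $c$. Hence $\mathrm EG\ge cT(\beta)$. □

**Remark 3.** Here the optimal bound is the product of the complexity and a power of the stability constant. For $\gamma=4/3$ and $\beta=m^{-1/4}$, either factor alone gives $m^{-1/4}$. Together they give $m^{-3/8}$, which Theorem 2 also attains at any fixed confidence level.

**Example 2 (Kernel Machines).** As in Ref. 5, let $\mathcal H=\{f:\|f\|_K\le R\}$ for a Mercer kernel $K$ on a compact space $\mathcal X$. The Khintchine–Kahane inequality gives

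$$T_{\mathbf x}(\beta)\asymp\frac1m\min_I\Big\{\beta|I|+R\Big(\sum_{i\notin I}K(x_i,x_i)\Big)^{1/2}\Big\}.$$

The right-hand side is computed by sorting the diagonal of the Gram matrix.

**Proposition 5.** *For all $K,R,\mu,m$ and $\beta$, we have $cT(\beta)\le\Gamma(\beta)\le2T(\beta)$.*

**Proof.** Put $k(x)=\sqrt{K(x,x)}$ and $n(u)=m\int\min\{k^2/u^2,1\}\,d\mu$. This function of $u>0$ is continuous and decreases from $m\mu\{k>0\}$ to $0$. If $m\mu\{k>0\}\le1/4$, Lemma 5 applies with $q=0$. Otherwise choose $u$ with

$$n:=n(u)=\max\{1/4,\ R^2u^2/\beta^2\},$$

and put $\sigma=u\sqrt n$. Then $u\le2\sigma$ and $\beta n\ge R\sigma$.

Take independent uniform labels $y=\pm1$ and the loss $-y\theta(x)f(x)$, where $\theta=\min\{1,u/k\}$. Minimize $\mathcal E_m(f)+\lambda\|f\|_K^2$ over $\mathcal H$, with $\lambda=u^2/(\beta m)$. The solution is the projection onto $\mathcal H$ of $\beta\xi/(2u^2)$, where $\xi=\sum_iy_i\theta(x_i)K(x_i,\cdot)$.

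Replacing one point moves $\xi$ by at most $2u$. Projections are non-expansive and $\theta k\le u$, so the algorithm is $\beta$-uniformly stable. Moreover,

$$mG=\min\Big\{\frac{\beta\|\xi\|_K^2}{2u^2},\ R\|\xi\|_K\Big\}.$$

We have $\mathrm E\|\xi\|_K^2=\sigma^2$ and $\mathrm E\|\xi\|_K^4\le3\sigma^4+u^2\sigma^2\le7\sigma^4$. By the Paley–Zygmund inequality, $\|\xi\|_K^2\ge\sigma^2/2$ with probability at least $1/28$. Hence $m\Gamma(\beta)\ge R\sigma/112$.

Now delete $I=\{i:k(x_i)>u\}$, for which $\mathrm E|I|\le n$. Either $n=1/4$ or $\beta n=R\sigma$. In both cases, Markov's inequality gives $\beta|I|\le4R\sigma$ with probability at least $3/4$. Since $\mathrm E\,r_{\mathbf x}([m]\setminus I)^2\le R^2\sigma^2$, we also have $r_{\mathbf x}([m]\setminus I)\le2R\sigma$ with probability at least $3/4$. Apply Lemma 5 with $q=6R\sigma$. □

**Example 3 (Unknown Input Distribution).** For any $\mathcal H$ satisfying (i), let $\mathcal R_m=\sup_{\mathbf x}r_{\mathbf x}([m])/m$ be its worst-case Rademacher average.

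**Proposition 6.** *We have*

$$\frac{c\min\{\beta,\mathcal R_m\}}{\ln(em)}\le\sup_\mu\Gamma(\beta)\le\min\{\beta,2\mathcal R_m\}.$$

*The lower bound is attained by a deterministic regularization algorithm with a linear loss and a quadratic penalty.*

**Proof.** The upper bound follows from Theorem 1. The lower bound takes two steps.

**Step 1.** We find a sample whose complexity survives trimming. A sum of eight signs has mean absolute value greater than 2. By Jensen's inequality, repeating each point of a sample eight times at least doubles $r$. Hence any set of at most $m/8$ points has $r\le m\mathcal R_m/2$.

Choose $\mathbf x$ with $r_{\mathbf x}([m])\ge3m\mathcal R_m/4$. Subadditivity gives

$$T_{\mathbf x}(\beta)\ge\min\{\beta/8,\ \mathcal R_m/4\}.$$

**Step 2.** Take $\theta,Q$ from Proposition 1 for this $\mathbf x$. An example has input $x_i$ and label $(i,y)$, with $(i,y)$ uniform on $[m]\times\{\pm1\}$. Its loss is $-y\theta_if(x_i)$. The loss is zero at all other points of $\mathcal Z$.

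Let $\xi\in\mathbb R^m$ be the sum of the vectors $ye_i$ over the training sample. On the range of $Q$, put $\|v\|_Q^2=v^{\mathsf T}Q^+v$, where $Q^+$ is the pseudo-inverse. Put $\|v\|_Q=\infty$ elsewhere. The algorithm returns an $f\in\mathcal H$ whose vector $v=(\theta_if(x_i))_i$ maximizes

$$\langle\xi,v\rangle-\|v\|_Q^2\qquad(v\in V_\theta).$$

This $v$ is the projection of $Q\xi/2$ onto a convex set in the norm $\|\cdot\|_Q$. Replacing one example moves it by at most $\sqrt\beta$ in that norm. Since $|v_i|\le\sqrt{Q_{ii}}\,\|v\|_Q$ on the range of $Q$, the algorithm is $\beta$-uniformly stable.

The vector $\xi$ is distributed as $(\varepsilon_i|\xi_i|)_i$, and $\nu:=\mathrm E|\xi_i|\ge(1-1/m)^{m-1}\ge1/e$. Since $mG=\langle\xi,v\rangle$, Jensen's inequality gives

$$m\,\mathrm EG\ge\mathrm E\max_{v\in V_\theta}\{\nu\langle\varepsilon,v\rangle-\|v\|_Q^2\}.$$

Test this maximum with $v=Q\varepsilon/(6\Lambda)$ when that vector lies in $V_\theta$, and with $v=0$ otherwise. Since $\mathrm E\|Q\varepsilon\|_\theta^2\le\frac\pi2\mathrm E\|Qg\|_\theta^2\le\frac\pi2\Lambda^2$, the second case has probability at most $1/12$.

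The variable $\varepsilon^{\mathsf T}Q\varepsilon$ has mean $\operatorname{tr}Q$ and second moment at most $3(\operatorname{tr}Q)^2$. By the Cauchy–Schwarz inequality, the first case carries at least half of this mean. Therefore

$$m\,\mathrm EG\ge\Big(\frac1e-\frac16\Big)\frac{\operatorname{tr}Q}{12\Lambda}\ge\frac{mT_{\mathbf x}(\beta)}{180\Lambda}.\qquad\square$$

**Remark 4.** Of the three factors named in Ref. 5, the data are what allow the other two to cooperate. Without information on the inputs, Proposition 6 shows that the smaller of the two classical bounds is already optimal within a factor $C\ln(em)$.

## 6. Conclusion

For every hypothesis space satisfying (i) and every input distribution, the worst expected generalization error of a $\beta$-uniformly stable algorithm with a 1-Lipschitz loss satisfies

$$\frac{c\,T(\beta)}{\ln^2(em)}\le\Gamma(\beta)\le2T(\beta).$$

The upper bound has a high-confidence version in terms of the observed inputs, and the logarithms disappear for kernel machines.

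Three questions remain open. The largest possible ratio $T/\Gamma$ is located here only between the orders $\sqrt{\ln m/\ln\ln m}$ and $\ln^2m$. Theorem 3 allows randomized algorithms and non-convex losses, and we do not know whether either is needed. Finally, our lower bounds concern the expected error, so the optimality of Theorem 2 at every confidence level for a prescribed space and distribution is not established.
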